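\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\En}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fastcb}{\textsf{FastCB}}
\newcommand{\logl}{\ell_{\mathrm{log}}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\fstar}{f^{\star}}
\newcommand{\pistar}{\pi^{\star}}
\newcommand{\astar}{a^{\star}}
\newcommand{\Lstar}{L^{\star}}
\newcommand{\RegLog}{\mathbf{Reg}_{\mathsf{KL}}(T)}
\newcommand{\RegCB}{\mathbf{Reg}_{\mathsf{CB}}(T)}

\title{{\LARGE A Short Proof of First-Order Regret for Contextual Bandits:}\\
{\Large Inverse Gap Weighting and Change of Measure}}
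\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order regret bounds scale with the loss of the best policy in place of
the time horizon. \citet{FK21} obtained such a bound for contextual bandits
with \fastcb{}, an efficient reduction to online log loss regression. Their
analysis, like the recent one of \citet{YQZ26}, converts the oracle's regret
into a divergence and then uses that divergence to move back and forth between
predicted and true losses. We give a proof that needs neither step. We check
one exponential moment inequality as if the oracle's predictions were correct,
and a likelihood ratio carries it over to the true environment. The argument
consists of two lemmas of a few lines each. It applies to the same algorithm,
under the same assumptions and with the same learning rate, and it lowers the
constants in the regret bound from $40$ and $600$ to $5$ and $13$.
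\end{abstract}

\section{Introduction}
\label{sec:intro}

A contextual bandit learner sees a context, picks one of $A$ actions, and
learns the loss of that action alone. Over $T$ rounds, regret of order
$\sqrt{T}$ is unavoidable in the worst case. When the best policy has small
total loss $\Lstar$, one hopes for a \emph{first-order} bound, in which
$\sqrt{\Lstar}$ takes the place of $\sqrt{T}$.

\citet{AKLLS17} posed this as an open problem, and \citet{ABL18} attained the
rate with an inefficient algorithm. The first efficient method, \fastcb{}, is
due to \citet{FK21}, who work under realizability with an online regression
oracle for the logarithmic loss. The algorithm takes one line to state, but its
analysis is longer. It rests on a per-round inequality for the triangular
discrimination, proved by case analysis and repeated use of the AM-GM
inequality. \citet{YQZ26}, in extending \fastcb{} to large action spaces,
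recently gave a cleaner argument based on a Hellinger-type error, which is the
simplest earlier proof we know of. The two proofs share a plan: split the
regret into several terms, bound each with the help of a divergence, trade the
predicted losses that appear for true ones, and solve the resulting implicit
inequality.

\paragraph{Contributions.}
We prove the main theorem of \citet{FK21} without any of these steps. For every
learning rate $\gamma>0$, we show directly that the total loss $L_T$ of
\fastcb{} and the total loss $\Lstar_T$ of the optimal policy satisfy
\[
  \En[L_T]\le\Bigl(1+\frac{A}{\gamma}\Bigr)^{2}
  \bigl(\En[\Lstar_T]+\gamma\,\RegLog\bigr),
\]
where $\RegLog$ bounds the oracle's regret. Substituting their choice of
$\gamma$ gives their theorem with smaller constants. The only inequalities we
take for granted are $1+z\le e^{z}$ and the weighted AM-GM inequality.

\paragraph{Technical highlights.}
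The proof has two ingredients.
\begin{enumerate}
\item \emph{Allocation, when the oracle is right.} If losses were Bernoulli with
  the predicted means, then a suitably scaled difference between the learner's
  loss and an importance-weighted estimate of the comparator's loss would have
  exponential moment at most one. The true losses play no part in this
  statement.
\item \emph{Prediction, as a change of measure.} The oracle's excess log loss is
  the log-likelihood ratio between the true model and the predicted one.
  Subtracting it in the exponent makes the true mean loss cancel, so the same
  moment bound holds in the real environment.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:main} recalls the setting and states the theorem, and
Section~\ref{sec:analysis} gives the complete proof. Section~\ref{sec:related}
compares it with earlier proofs and records what it borrows.
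Appendix~\ref{app:extensions} contains two by-products that the main proof does
not use.

\section{A First-Order Regret Bound for \fastcb{}}
\label{sec:main}

We work in the model of \citet{FK21}. There is a context space $\cX$ and a set
$\cA$ of $A$ actions. In round $t=1,\ldots,T$, an adaptive adversary picks a
context $x_t$ and a distribution for the loss function $\ell_t:\cA\to[0,1]$.
The learner sees $x_t$, draws an action $a_t$, and is shown $\ell_t(a_t)$. We
write $\En_t$ for expectation given $x_t$ and the history of earlier rounds.
Under this conditioning, $a_t$ and $\ell_t$ are independent. The learner knows
a class $\cF$ of functions $\cX\times\cA\to[0,1]$ that contains the mean loss.

\begin{assumption}[Realizability]
\label{ass:real}
Some $\fstar\in\cF$ satisfies $\En_t[\ell_t(a)]=\fstar(x_t,a)$ for all $t$
and $a$.
\end{assumption}

With $\pistar(x)\in\arg\min_a\fstar(x,a)$, define
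\[
  L_T:=\sum_{t=1}^{T}\ell_t(a_t),\qquad
  \Lstar_T:=\sum_{t=1}^{T}\ell_t(\pistar(x_t)),\qquad
  \RegCB:=L_T-\Lstar_T.
\]

\subsection{Algorithm and Main Result}

\paragraph{Online regression oracles.}
From the examples $(x_i,a_i,\ell_i(a_i))_{i<t}$, the oracle forms predictions
$\yhat_t(x_t,a)\in[0,1]$. They are scored by the log loss
$\logl(y,\ell):=-\ell\log y-(1-\ell)\log(1-y)$, where $0\log0:=0$.

\begin{assumption}[Log loss oracle]
\label{ass:oracle}
There is a number $\RegLog>0$ such that, on every sequence of examples,
\[
  \sum_{t=1}^{T}\logl\bigl(\yhat_t(x_t,a_t),\ell_t(a_t)\bigr)
  \le\inf_{f\in\cF}\sum_{t=1}^{T}\logl\bigl(f(x_t,a_t),\ell_t(a_t)\bigr)+\RegLog.
\]
\end{assumption}

\paragraph{The algorithm.}
Fix $\gamma>0$. Given $y\in[0,1]^{A}$ and $b\in\arg\min_ay_a$, \emph{reweighted
inverse gap weighting} is the distribution
\begin{equation}
  \label{eq:igw}
  p_a:=\frac{y_b}{Ay_b+\gamma(y_a-y_b)}\quad(a\ne b),
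  \qquad p_b:=1-\sum_{a\ne b}p_a.
\end{equation}
A ratio $0/0$ may be read as any number in $[0,1/A]$. Since $p_a\le1/A$ for
$a\ne b$, we have $p_b\ge1/A$. In round $t$, \fastcb{} computes this
distribution $p_t$ from $y=\yhat_t(x_t,\cdot)$, plays $a_t\sim p_t$, and passes
$(x_t,a_t,\ell_t(a_t))$ to the oracle.

\begin{theorem}[Main theorem]
\label{thm:main}
Under Assumptions~\ref{ass:real} and~\ref{ass:oracle}, \fastcb{} with any
$\gamma>0$ satisfies
\begin{equation}
  \label{eq:main}
  \En[L_T]\le\Bigl(1+\frac{A}{\gamma}\Bigr)^{2}
  \bigl(\En[\Lstar_T]+\gamma\,\RegLog\bigr).
\end{equation}
In particular, if $\En[\Lstar_T]\le\Lstar$ and
$\gamma=\max\bigl\{\sqrt{A\Lstar/(3\RegLog)},\,10A\bigr\}$, then
\begin{equation}
  \label{eq:tuned}
  \En[\RegCB]\le5\sqrt{\Lstar\cdot A\,\RegLog}+13A\,\RegLog.
\end{equation}
\end{theorem}

Theorem~1 of \citet{FK21} is \eqref{eq:tuned} with $40$ and $600$ in place of
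$5$ and $13$.

\section{Analysis}
\label{sec:analysis}

We state the two lemmas, deduce the theorem, and then prove the lemmas.

\subsection{Warmup: When the Oracle Is Right}

Consider one round, with action distribution $p$ and comparator action $\astar$.
Define
\begin{equation}
  \label{eq:weights}
  \eta:=\frac{\gamma}{(\gamma+A)^{2}},\qquad
  c_a:=\mathbf{1}\{a=\astar\}\,\log\Bigl(1+\frac{1}{\gamma p_a}\Bigr),
\end{equation}
with $c_a:=0$ if $p_a=0$. For large $\gamma$, $\eta$ is slightly less than
$1/\gamma$, and $c_{\astar}$ is a damped version of the importance weight
$1/(\gamma p_{\astar})$. So for $a\sim p$, the quantity $(\eta-c_a)\ell(a)$
serves as an estimate of the regret divided by $\gamma$. If $\ell(a)$ were
Bernoulli with mean $y_a$, its exponential moment would be
$\sum_ap_a(1-y_a+y_ae^{\eta-c_a})$. The first lemma says that this is at most
one.

\begin{lemma}[Allocation]
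\label{lem:allocation}
For all $y\in[0,1]^{A}$ and $\astar\in\cA$, the distribution \eqref{eq:igw}
satisfies
\[
  \sum_ap_ay_ae^{\eta-c_a}\le\sum_ap_ay_a.
\]
\end{lemma}

\subsection{The True Environment: Log Loss and Change of Measure}

The second lemma says that once we subtract the excess log loss of a prediction
$y$, any loss in $[0,1]$ may be treated as Bernoulli with mean $y$. The true
mean $f$ does not appear on the right-hand side.

\begin{lemma}[Change of measure]
\label{lem:change}
If a random variable $\ell\in[0,1]$ has mean $f$, then for all $y\in[0,1]$ and
$\lambda\in\mathbb{R}$,
\[
  \En\exp\bigl(\lambda\ell-\logl(y,\ell)+\logl(f,\ell)\bigr)\le1-y+ye^{\lambda}.
\]
\end{lemma}

Here $e^{-\infty}=0$. The term $\logl(f,\ell)$ is almost surely finite, because
$f\in\{0,1\}$ forces $\ell=f$.

\subsection{Proof of Theorem~\ref{thm:main}}

Write $y_{t,a}:=\yhat_t(x_t,a)$, and let $c_{t,a}$ be given by
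\eqref{eq:weights} with $p=p_t$ and $\astar=\pistar(x_t)$. Set
\[
  Z_t:=(\eta-c_{t,a_t})\,\ell_t(a_t)
  -\logl\bigl(y_{t,a_t},\ell_t(a_t)\bigr)
  +\logl\bigl(\fstar(x_t,a_t),\ell_t(a_t)\bigr).
\]
Applying Lemma~\ref{lem:change} for each value of $a_t$, and then
Lemma~\ref{lem:allocation}, gives
\begin{equation}
  \label{eq:moment}
  \En_t\bigl[e^{Z_t}\bigr]
  \le\sum_ap_{t,a}\bigl(1-y_{t,a}+y_{t,a}e^{\eta-c_{t,a}}\bigr)\le1.
\end{equation}
Since $\fstar\in\cF$, Assumption~\ref{ass:oracle} shows that almost surely
\begin{equation}
  \label{eq:sum}
  \eta L_T-\sum_{t=1}^{T}c_{t,a_t}\ell_t(a_t)-\RegLog
  \le\sum_{t=1}^{T}Z_t\le\sum_{t=1}^{T}\bigl(e^{Z_t}-1\bigr).
\end{equation}
The right-hand side has nonpositive expectation by \eqref{eq:moment}. On the
left, $\log(1+z)\le z$ gives
$\En_t[c_{t,a_t}\ell_t(a_t)]\le\fstar(x_t,\pistar(x_t))/\gamma$. Hence
$\eta\,\En[L_T]\le\En[\Lstar_T]/\gamma+\RegLog$, which is \eqref{eq:main}.

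It remains to substitute the learning rate. Write $R:=\RegLog$. As
$\gamma\ge10A$, we have $(1+A/\gamma)^2\le1+2.1A/\gamma\le1.21$, and so
\[
  \En[\RegCB]\le2.1\,\frac{A\Lstar}{\gamma}+1.21\,\gamma R
  \le2.1\sqrt{3\Lstar AR}+1.21\Bigl(\sqrt{\Lstar AR/3}+10AR\Bigr)
  \le5\sqrt{\Lstar AR}+13AR.
\]
This is \eqref{eq:tuned}.\qed

\subsection{Proofs for Supporting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:allocation}]
Let $\mu:=\sum_ap_ay_a$. If $y_b=0$, then $p_ay_a=0$ for all $a$ and there is
nothing to prove. Otherwise, \eqref{eq:igw} gives $p_a(y_a-y_b)\le y_b/\gamma$
and $\gamma+1/p_a\le A+\gamma y_a/y_b$ for every $a$. (The latter is an equality
for $a\ne b$, and says $p_b\ge1/A$ for $a=b$.) Summing the first bound over
$a$, and using $y_{\astar}\ge y_b$ in the second, we get
\[
  \mu\le\frac{\gamma+A}{\gamma}\,y_b
  \qquad\text{and}\qquad
  \gamma+\frac{1}{p_{\astar}}\le(\gamma+A)\,\frac{y_{\astar}}{y_b}.
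\]
Since $1-e^{-c_{\astar}}=1/(1+\gamma p_{\astar})$, it follows that
\[
  \sum_ap_ay_ae^{-c_a}
  =\mu-\frac{y_{\astar}}{\gamma+1/p_{\astar}}
  \le\mu-\frac{y_b}{\gamma+A}
  \le(1-\eta)\mu\le e^{-\eta}\mu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
For $0<f<1$, the weighted AM-GM inequality bounds the exponential:
\[
  \Bigl(\frac{1-y}{1-f}\Bigr)^{1-\ell}\Bigl(\frac{ye^{\lambda}}{f}\Bigr)^{\ell}
  \le(1-\ell)\,\frac{1-y}{1-f}+\ell\,\frac{ye^{\lambda}}{f}.
\]
The right-hand side has mean $1-y+ye^{\lambda}$. For $f=0$ or $f=1$, the
exponential almost surely equals $1-y$ or $ye^{\lambda}$, respectively.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{The original analysis.}
The algorithm and the form of the bound \eqref{eq:tuned} are due to
\citet{FK21}, who build on inverse gap weighting \citep{AL99,FR20}. They pass
from log loss regret to the KL divergence, and from there to the triangular
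discrimination by a Pinsker-type inequality. Their per-round inequality
(their Theorem~4) relies on one lemma that bounds $y_b-f_{\astar}$, treating
$\astar=b$ and $\astar\ne b$ separately, and on another that bounds the
learner's predicted loss by its true loss. The first lemma is used a second
time to eliminate $y_b$, and a final rearrangement replaces the learner's loss
by $\Lstar$. \citet{WZWKS23} and \citet{NPS24} invoke this per-round inequality
to prove first-order bounds for other algorithms.

\paragraph{The Hellinger analysis.}
The closest work is that of \citet{YQZ26}. For a finite action set, their
algorithm for smoothed regret specializes to \fastcb{} with a rescaled learning
rate, so their Theorem~6 gives \eqref{eq:tuned} up to constants. They bound the
error $\sum_ap_a(\sqrt{y_a}-\sqrt{f_a})^2$ through the KL divergence (their
Lemma~5) and split the per-round regret into three terms, following
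\citet{FR23}. These terms are controlled by their Lemmas~9--12, which include an
on-policy and an off-policy error bound. Two of the three estimates involve the
predicted loss $y_b$, which has to be exchanged for the true loss to reach their
Lemma~8. The sum over rounds then gives an implicit inequality for the regret.

Our Lemma~\ref{lem:allocation} uses the same two elementary facts about
\eqref{eq:igw} as their proof does. The bound on $\mu$ is already in
\citet{FK21}, and is Lemma~9 of \citet{YQZ26}. The shrunken prediction
$y_{\astar}e^{-c_{\astar}}$ is the ``loss underestimator'' of \citet{YQZ26}, and
our bound on $\gamma+1/p_{\astar}$ is the computation in their Lemma~12. The
simplification lies in everything after these two facts. The divergence
comparison, the decomposition, both error bounds, the exchange of predicted for
true loss, and the implicit inequality are all replaced by one application of
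Lemma~\ref{lem:change}. Their results also cover continuous and combinatorial
action spaces, which we do not treat.

\paragraph{Change of measure and exponential moments.}
The tools we use are classical. Lemma~\ref{lem:change} is the likelihood ratio
computation behind the variational formula of \citet{DV83} and behind bandit
lower bounds \citep{LR85}. Similar exponential moments drive the analysis of
maximum likelihood \citep{Zhang06}, and \citet{FK21} use them, along with a
convexity step for losses in $[0,1]$, in their results on plug-in
classification. Importance-weighted loss estimates are standard in adversarial
bandits \citep{ACFS02}, and logarithmic damping of such estimates appears in
\citet{Neu15} and \citet{SAAC24}. In our proof they occur only in the analysis.
Pairing an action distribution with an estimator so as to control an exponential
moment is also the idea of exploration by optimization \citep{LS20,FRSS22}.

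\section{Discussion}
\label{sec:discussion}

The first-order guarantee for \fastcb{} follows from an inequality about the
oracle's predictions alone, together with a change of measure. The sampling rule
enters only through Lemma~\ref{lem:allocation}, so any rule that satisfies that
lemma also satisfies \eqref{eq:main}. The lemma consists of $A$ explicit
inequalities, one for each choice of $\astar$, and a learner can check them
without knowing anything about $\fstar$. It would be interesting to know whether
conditions of this kind give equally short proofs for semi-bandits or for
reinforcement learning.

\appendix

\section{Extensions}
\label{app:extensions}

\subsection{High-Probability Regret}

\citet{FK21} remark that their theorem has a high-probability version. Because
\eqref{eq:moment} is an exponential moment bound, such a version takes only a
few more lines. Here we let the history in $\En_t$ include the entire loss
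functions of earlier rounds. Assumption~\ref{ass:real} holds for this larger
history when each $\ell_t$ is drawn afresh from a distribution with mean
$\fstar(x_t,\cdot)$, as in their model.

\begin{theorem}
Under Assumptions~\ref{ass:real} and~\ref{ass:oracle}, for any $\gamma>0$ and
$\delta\in(0,1)$, \fastcb{} satisfies, with probability at least $1-\delta$,
\[
  L_T\le\Bigl(1+\frac{A}{\gamma}\Bigr)^{2}
  \Bigl(\Lstar_T+\gamma\,\RegLog+2\gamma\log(2/\delta)\Bigr).
\]
\end{theorem}

\begin{proof}
Fix $t$, write $u:=\ell_t(\pistar(x_t))$ and $q:=p_{t,\pistar(x_t)}$, and let
$V_t:=c_{t,a_t}\ell_t(a_t)-u/\gamma$. If $q>0$, then since $u\in[0,1]$,
\[
  \En_t\bigl[e^{c_{t,a_t}\ell_t(a_t)}\bigm|\ell_t\bigr]
  =1-q+q\Bigl(1+\frac{1}{\gamma q}\Bigr)^{u}
  \le1+\frac{u}{\gamma}\le e^{u/\gamma}.
\]
If $q=0$, the left-hand side equals $1$. In both cases $\En_t[e^{V_t}]\le1$.
Together with \eqref{eq:moment}, the tower rule and Markov's inequality show
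that each of $\sum_tZ_t$ and $\sum_tV_t$ exceeds $\log(2/\delta)$ with
probability at most $\delta/2$. When neither does, the first inequality in
\eqref{eq:sum} gives
\[
  \eta L_T-\Lstar_T/\gamma-\RegLog\le\sum_{t=1}^{T}(Z_t+V_t)\le2\log(2/\delta).
\]
Dividing by $\eta$ proves the claim.
\end{proof}

\subsection{Recovering the Per-Round Inequality}

Our proof bypasses Theorem~4 of \citet{FK21}. Since other work relies on that
result, we show that it too follows from Lemma~\ref{lem:allocation}.

\begin{proposition}
For all $\gamma>0$, $y,f\in[0,1]^{A}$ and $\astar\in\cA$, the distribution
\eqref{eq:igw} satisfies
\[
  \sum_ap_a(f_a-f_{\astar})
  \le\frac{2A}{\gamma}\sum_ap_af_a
  +\frac{4\gamma}{3}\sum_ap_a\bigl(\sqrt{y_a}-\sqrt{f_a}\bigr)^{2}.
\]
\end{proposition}

As $(\sqrt{y}-\sqrt{f})^2\le(y-f)^2/(y+f)$, this implies their inequality, with
constants $2$ and $4/3$ in place of $5$ and $7$ and without the condition
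$\gamma\ge2A$.

\begin{proof}
Let $F:=\sum_ap_af_a$ and $H:=\sum_ap_a(\sqrt{y_a}-\sqrt{f_a})^2$. By AM-GM,
$2\sqrt{y_af_a}\le y_ae^{\eta-c_a}+f_ae^{c_a-\eta}$. Expanding the squares and
using Lemma~\ref{lem:allocation} to discard the terms in $y$, we obtain
\[
  H\ge F-e^{-\eta}\sum_ap_af_ae^{c_a}\ge F-e^{-\eta}\bigl(F+f_{\astar}/\gamma\bigr).
\]
Thus $\gamma(e^{\eta}-1)F-f_{\astar}\le\gamma e^{\eta}H$. To finish, note that
$\gamma(e^{\eta}-1)\ge\gamma\eta=(1+A/\gamma)^{-2}\ge1-2A/\gamma$, and that
$\eta\le1/(4A)\le1/4$ gives $e^{\eta}\le4/3$.
\end{proof}

\end{document}
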